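# A Connectivity Threshold for Damper Windings: Stability and Frequency Collapse of Unloaded Full-Order Machines on Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when the damper windings of synchronous machines compensate the destabilizing effect of line dynamics. We use the nonlinear Park model, with saliency, stator transients, and any number of rotor circuits. The network is any connected graph of dynamic RL branches with $R/X$ ratios in $[\rho_-,\rho_+]$, where $\rho_->0$. The $N$ machines may all differ, but they are unloaded, unsaturated, and constantly excited to the same open-circuit voltage.

For frictionless synchronous condensers, all speeds converge to a common limit from every initial state. Whether this limit can be the nominal speed depends on the inertia-weighted algebraic connectivity $\lambda_2$ and on one damper constant $D_n$ per machine. For bounded machine data and small $\rho_+\log^2N$, nominal operation is stable if $\lambda_2\min_nD_n\ge(1+\epsilon)\rho_+$. If instead $\lambda_2\max_nD_n\le(1-\epsilon)\rho_-$, almost every nearby solution slows to less than a fraction $\epsilon$ of nominal speed. For fixed $\rho_+<1$, a collapse below any speed exceeding $\rho_+$ occurs on every sufficiently large planar grid of bounded degree and bounded data with a condenser at each bus.

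Thus, damper windings are not equivalent to derivative droop. We also give explicit bus-level conditions under which true derivative droop, or damper windings combined with proportional droop, stabilize nominal operation for every network size and coupling strength.

## I. Introduction

Synchronous condensers and converters that emulate machines are increasingly used to support grids with little conventional generation. Many of these units have no steady-state frequency droop. Their oscillations are damped by real or emulated damper windings, while the dynamics of resistive lines contribute negative damping. Which effect prevails determines whether such units can be interconnected in large numbers.

Saba and Groß [1], [2] address this question by modeling the damper windings as a derivative droop term $1+\xi s$. Building on [3] and [4], they obtain in [1] stability conditions that admit any number of condensers. Their analysis assumes constant voltage magnitudes, a uniform $R/X$ ratio, a flat operating point, and bounded coupling strength. The damper model is an approximation validated on a nine-bus system. It therefore remains open whether physical damper windings give a guarantee that is independent of the network.

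Three other lines of work bear on this question. First, decentralized certificates that include voltage dynamics have been obtained from loop shifting [5], gain and phase bounds [6], and frequency-dependent multipliers [7]–[9]. These conditions are sufficient, and they do not identify the networks that are unstable.

Second, first-principles machine models have been studied with energy methods [10], [11], and almost global stability is known for one generator without damper windings on an infinite bus [12]. These results rely on mechanical damping.

Third, it is classical that armature resistance can make a single machine hunt [13]–[15], and that the damping from a damper winding falls with the square of the series reactance (see, e.g., [16]). For identical machines and a uniform $R/X$ ratio, a network decouples into such single-machine problems. The same kind of decoupling underlies the loss of stability of high-order consensus on large planar graphs [17]. It is not available when the machines or the lines differ.

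In this work, we analyze the full-order machine model without decoupling. The main contributions are the following:

1. We prove a stability condition and a complementary instability condition for heterogeneous machines and lines on any topology (Theorems 1 and 2). Both compare the phase of one scalar function per bus with an explicit bound.
2. For frictionless condensers, we describe the global behavior of the nonlinear model (Theorem 3). For small losses, a connectivity threshold separates stability from almost sure frequency collapse (Corollary 1). Large planar grids with bounded data collapse (Corollary 2).
3. We give droop gains that ensure stability on every network, and show that the bound on proportional droop is asymptotically necessary (Theorem 4).

To our knowledge, the threshold for heterogeneous networks and the collapse theorem are new. All results concern operation without load.

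Section II introduces the model, and Sec. III develops the two conditions. Section IV applies them to damper windings and Sec. V to droop control. Section VI evaluates them for one machine. The lemmas are proved in the appendix.

## II. Power System Model

We use per-unit quantities and scale time so that the nominal angular frequency is one. Balanced three-phase signals are written as complex space vectors. The closed right half-plane is $\overline{\mathbb C}_+$, and $\mathbf 1$ is the vector of ones.

### A. Dynamic Network Model

The network is a connected graph of series RL branches. The stator resistance and leakage inductance of each machine count as a branch. The air gaps of the $N\ge2$ machines are distinct nodes, and no current is injected at any other node.

Choose a real basis of the branch currents that satisfy Kirchhoff's current law at these other nodes. Let $\mathbf i\in\mathbb C^m$ collect the coordinates. The machine currents are $C\mathbf i$, where $C\in\mathbb R^{N\times m}$ has range $\mathbf 1^\perp$. If $\Psi\in\mathbb C^N$ is the vector of air-gap fluxes, then

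$$\tfrac{d}{dt}\left(X\mathbf i-C^\top\Psi\right)=-R\,\mathbf i. \tag{1}$$

The inductance matrix $X$ and the resistance matrix $R$ are real, symmetric, and positive definite.

**Assumption 1 (Bounded $R/X$ ratios).** Every branch has its $R/X$ ratio in $[\rho_-,\rho_+]$ with $\rho_->0$. Hence, $\rho_-X\preceq R\preceq\rho_+X$.

The matrix $L=CX^{-1}C^\top$ is the Kron-reduced Laplacian whose branch weights are the inverse reactances.

### B. Full-Order Machine Model

We omit the machine index where no confusion arises. Let $\theta$ be the rotor angle of machine $n$, and write

$$(C\mathbf i)_n=e^{j\theta}(i_d+ji_q),\qquad \Psi_n=e^{j\theta}(\psi_d+j\psi_q).$$

With constant field voltage and unit open-circuit flux, the unsaturated Park model [18] reads

$$\psi_d=1-x_d^\infty i_d-\sum_l x_d^l y_d^l,\qquad \psi_q=-x_q^\infty i_q-\sum_l x_q^l y_q^l,\qquad T_\sigma^l\dot y_\sigma^l=i_\sigma-y_\sigma^l, \tag{2}$$

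where $\sigma\in\{d,q\}$ and all coefficients are positive. This form involves no approximation. It results from simultaneously diagonalizing the inductance and resistance matrices of the rotor circuits on each axis.

With the electrical torque $\tau=\psi_di_q-\psi_qi_d$, the mechanical dynamics are

$$\dot\theta=\Omega-\frac{\xi}{M}\tau,\qquad M\dot\Omega=-\tau-k(s)(\Omega-1). \tag{3}$$

Here $M>0$ is the inertia and $k(s)$ is a minimally realized governor. A physical machine has $\xi=0$. The case $\xi>0$ describes an ideal converter that emulates (2) and adds derivative droop. A *condenser* is a unit with $k=0$ and $\xi=0$, so it has no friction.

**Assumption 2 (Bus dynamics).** Every unit has at least one $q$-axis rotor circuit, and $\xi_n\ge0$. Either $k_n=0$, or $k_n$ is real, rational, proper, and stable with $\operatorname{Re}k_n(j\omega)>0$ for all real $\omega$.

The operational inductances and the *damper constant* $D$ of a machine are

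$$x_\sigma(s)=x_\sigma^\infty+\sum_l\frac{x_\sigma^l}{1+T_\sigma^ls},\qquad \beta=\sum_lx_q^lT_q^l,\qquad D=M\beta. \tag{4}$$

We use the following system-wide quantities:

- $D_-$ and $D_+$ are the smallest and largest $D_n$.
- $T_d\ge1$ and $T_q\ge1$ are upper bounds on all $d$-axis and all $q$-axis time constants.
- $T$ is an upper bound on $T_d$, $T_q$, and all $\sqrt{M_nx_{q,n}(0)}$.
- $\lambda_2$ is the smallest positive eigenvalue of $M^{-1}L$.

In matrix expressions, a bus quantity without an index denotes the corresponding diagonal matrix.

### C. Frequency Domain Model

*Nominal operation* is the solution $\theta_n=t$, $\Omega_n=1$, $\mathbf i=0$, $y=0$. We linearize around it in the rotating frame. Let $a$ and $b$ be the real and imaginary parts of $e^{-jt}\mathbf i$, and let $\delta_n=\theta_n-t$. To first order, $i_d=Ca$ and $\tau=i_q=Cb$. In the Laplace domain, (3) becomes $s\delta_n=-g_n(s)\tau_n$, and we set

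$$g_n(s)=\frac1{M_ns+k_n(s)}+\frac{\xi_n}{M_n},\qquad z_n(s)=x_{q,n}(s)+\frac{g_n(s)}s. \tag{5}$$

With $\Phi_d=(X+C^\top x_dC)a$ and $\Phi_q=(X+C^\top zC)b$, equation (1) becomes

$$s\Phi_d-\Phi_q+Ra=0,\qquad s\Phi_q+\Phi_d+Rb=0. \tag{6}$$

Writing $R_s=R/(1+s^2)$ and eliminating $a$ leads to the matrices

$$A=X+sR_s+C^\top x_dC,\qquad W=X+sR_s+R_sA^{-1}R_s,\qquad S=W+C^\top zC. \tag{7}$$

Thus, $W$ contains the line dynamics and the voltage dynamics of all machines.

**Lemma 1.** The linearization has the following properties. The first two also hold for $R=0$.

1. A point $s\in\overline{\mathbb C}_+\setminus\{0,\pm j\}$ is an eigenvalue if and only if $S(s)$ is singular.
2. The eigenvalue zero has algebraic multiplicity two if all $k_n=0$, and one otherwise.
3. There is no eigenvalue $j\omega$ with $|\omega|\ge1$.
4. If $\operatorname{Re}z_n(j)\ge0$ for all $n$, then some neighborhood of $\pm j$, independent of $R$, contains no eigenvalue in $\overline{\mathbb C}_+$.

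We call nominal operation *stable* if all nonzero eigenvalues have negative real part, and *unstable* if one has positive real part.

Stability carries over to the nonlinear model. After the common angle is factored out, the synchronous solutions near nominal operation form a single equilibrium or a curve of equilibria. The dimension of this set equals the remaining multiplicity of zero. When all other eigenvalues have negative real part, such an equilibrium is Lyapunov stable and nearby solutions converge to a point of the set [19].

## III. Stability Analysis

This section first confines the phase of $W$ to a sector. The upper edge of the sector yields a stability condition, and the lower edge yields an instability condition. Assumptions 1 and 2 hold throughout.

### A. Phase of the Network

For $0<\omega<1$, let $\phi\in[0,\pi/2)$ be the largest phase lag among the $x_{d,n}(j\omega)$. Define

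$$\kappa_\pm=\frac{\rho_\pm}{1-\omega^2},\qquad \nu_+=\omega\kappa_++\frac{\kappa_+^2}{2}\tan\frac\phi2,\qquad \nu_-=\omega\kappa_-\frac{1-\kappa_+^2}{1+\kappa_+^2}. \tag{8}$$

**Lemma 2.** Let $0<\omega<1$, $b\ne0$, and $w=b^*W(j\omega)b$. Then:

1. $\operatorname{Re}w>0$ and $\operatorname{Im}w\le\nu_+\operatorname{Re}w$.
2. If $\kappa_+<1$, then $\operatorname{Im}w\ge\nu_-\operatorname{Re}w$.
3. If $W(j\omega)b$ lies in the range of $C^\top$, then
$$\operatorname{Re}w\le\sum_n\frac{1+2\kappa_+^2}{M_n\lambda_2}|(Cb)_n|^2.$$

A positive $\operatorname{Im}w$ means that the network feeds energy into the oscillation. The first term of $\nu_+$ is due to the line dynamics. The second shows that losses in the $d$-axis rotor circuits can add to this effect.

The upper bound is accurate to leading order. If $m=1$, $R=\rho_+X$, and $C^\top x_dC=Xe^{-j\phi}$, then (7) gives $\operatorname{Im}w/\operatorname{Re}w=\nu_+(1+O(\kappa_+^2))$.

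We compare each bus with the sector through

$$\Gamma_n(\nu)=-\operatorname{Im}z_n(j\omega)+\nu\operatorname{Re}z_n(j\omega).$$

By Assumption 2, $\operatorname{Im}z_n(j\omega)<0$ for all $\omega>0$.

### B. Stability Criterion

**Condition 1 (Compensated line dynamics).** For each $\omega\in(0,1)$, one of the following inequalities holds for all $n$ simultaneously:

1. $\Gamma_n(\nu_+)>0$,
2. $-\operatorname{Im}z_n(j\omega)>\nu_+(1+2\kappa_+^2)/(M_n\lambda_2)$,
3. $-\operatorname{Re}z_n(j\omega)>(1+2\kappa_+^2)/(M_n\lambda_2)$.

The first inequality involves neither the topology nor the coupling strength, and it is unaffected by a change of rating. The other two use the connectivity to rule out slow oscillations. The proof below excludes imaginary-axis crossings along a homotopy, as in [7], [8].

**Theorem 1 (Stability).** If Condition 1 holds, nominal operation is stable.

*Proof.* Replace $R$ by $tR$ with $t\in[0,1]$. For $t>0$, the upper bounds of Lemma 2 remain valid with the same $\rho_+$.

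Suppose that $t>0$, $0<\omega<1$, and $S(j\omega)b=0$ with $b\ne0$. Set $q=Cb$. Then $Wb=-C^\top zq$ and $w=-\sum_nz_n|q_n|^2$. Since $\operatorname{Re}w>0$, we have $q\neq0$. Multiply the applicable inequality of Condition 1 by $|q_n|^2$ and sum over $n$. The first inequality contradicts Lemma 2.1. The second contradicts Lemmas 2.1 and 2.3 together, and the third contradicts Lemma 2.3. By Lemma 1, there is no nonzero imaginary eigenvalue for any $t\in(0,1]$.

For $t=0$, we have

$$\operatorname{Re}(s\,b^*Sb)=\operatorname{Re}(s)\,b^*Xb+\sum_n\operatorname{Re}(sz_n)|q_n|^2.$$

Assumption 2 gives $\operatorname{Re}(sz_n)>0$ on $\overline{\mathbb C}_+\setminus\{0\}$. Hence, $Sb=0$ forces $q=0$ and then $Xb=0$. At $t=0$, the only possible eigenvalues in $\overline{\mathbb C}_+$ are therefore $0$ and $\pm j$.

As $\omega\to1$, both $\kappa_+$ and $\nu_+$ diverge. Near $\omega=1$ only Condition 1.1 can hold, and it implies $\operatorname{Re}z_n(j)\ge0$. By Lemma 1.4, the eigenvalues near $\pm j$ have negative real part for small $t>0$. By Lemma 1.2, the multiplicity of zero is constant on $[0,1]$. The system is thus stable for small $t>0$. No eigenvalue reaches the imaginary axis as $t$ increases, so it is stable at $t=1$. ∎

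### C. Instability Criterion

To prove instability, we must know that the full system has an eigenvalue near a given Laplacian mode. This is delicate, because the problem is not normal and the modes of a large network are not separated. The next lemma requires no spectral gap. For a constant perturbation, a logarithmic bound of this kind is due to Kahan [20]. We need a version for holomorphic perturbations.

**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. Let $H$ be a singular Hermitian matrix with at most $N$ eigenvalues in $(-r,r)$, counted with multiplicity, where $N\ge2$. Let $E(\zeta)$ be holomorphic on $|\zeta|<r$ with $\|E(\zeta)\|\le c_0r/\log N$. Then $\zeta I-H+E(\zeta)$ is singular for some $|\zeta|<r$.

In the next condition, $c_1>0$ is an absolute constant that is fixed in the proof of Theorem 2.

**Condition 2 (Uncompensated swing mode).** It holds that $\rho_+<1$. Moreover, there are $\epsilon\in(0,1/10]$ and a positive eigenvalue $\lambda$ of $M^{-1}L$ such that, with $\eta=c_1\epsilon/\log N$, the following hold for all $n$:

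1. $\sqrt\lambda\,T_d\le\eta$, and $|M_ns^2z_n(s)-1|\le\eta$ whenever $\sqrt\lambda/3\le|s|\le2\sqrt\lambda$.
2. $\kappa_+<1$ and $\Gamma_n(\nu_-)<0$ whenever
$$(1-\epsilon)\sqrt{\lambda/(1+\rho_+^2)}\le\omega\le(1+\epsilon)\sqrt\lambda.$$

The first part says that the mode is slow and that every bus is nearly a pure inertia at its frequency. The second says that no bus compensates the network there.

**Theorem 2 (Instability).** If Condition 2 holds, nominal operation is unstable.

*Proof.* All constants implied by $O(\cdot)$ are absolute, and $c_1$ is chosen small relative to them.

*Step 1: Normal form.* Let $W_0=W(0)$ and $P=C^\top M^{-1}C$. Since $A(0)\succeq X$, we have $X\preceq W_0\preceq(1+\rho_+^2)X$. The matrices $X^{-1}P$ and $M^{-1}L$ have the same nonzero eigenvalues. By the min-max principle, $P-\omega_*^2W_0$ is singular for some $\omega_*>0$ with

$$\lambda/(1+\rho_+^2)\le\omega_*^2\le\lambda.$$

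For $|s|\le2\sqrt\lambda$, we have $s=O(\eta)$ and $x_{d,n}(s)=(1+O(\eta))x_{d,n}(0)$. Therefore,

$$A(s)=A(0)^{1/2}(I+O(\eta))A(0)^{1/2}.$$

Because $\|A(0)^{-1/2}RX^{-1/2}\|\le1$, it follows that $W(s)=W_0+X^{1/2}O(\eta)X^{1/2}$.

Set $G=W_0+P/\omega_*^2$ and $Q=G^{-1/2}PG^{-1/2}/\omega_*^2$. Then $0\preceq Q\preceq I$, the rank of $Q$ is at most $N$, and $1/2$ is an eigenvalue of $Q$. On the disc $|s-j\omega_*|\le\omega_*/2$, Condition 2.1 gives

$$G^{-1/2}S(s)G^{-1/2}=I-\left(1-\frac{\omega_*^2}{s^2}\right)Q+O(\eta), \tag{9}$$

with a holomorphic error term.

*Step 2: Existence of a zero.* Substitute $s=j\omega_*\sqrt{(1+2\zeta)/(1-2\zeta)}$ with $|\zeta|<\epsilon/10$. Then $|s-j\omega_*|\le\epsilon\omega_*/2$. Multiplying (9) by $\frac12+\zeta$ gives

$$\zeta I-\left(Q-\tfrac12I\right)+O(\eta).$$

By Lemma 3, $S(s_0)b=0$ for some $b\ne0$ and some $s_0=j\omega_*(1+v)$ with $|v|\le\epsilon/2$.

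*Step 3: Sign of its real part.* Normalize $b^*Gb=1$. Set $p=b^*Pb/\omega_*^2\le1$ and $f(s)=b^*S(s)b$. By (9),

$$f(s)=1-p+p\,\omega_*^2/s^2+O(\eta).$$

Since $f(s_0)=0$, we obtain $p\ge0.4$ and

$$f(j\omega)=p\left[(1+v)^{-2}-(\omega_*/\omega)^2\right]+O(\eta).$$

We have $|(1+v)^{-2}-1|\le1.1\epsilon$, whereas $|(1\pm\epsilon)^{-2}-1|\ge1.7\epsilon$. Hence, $\operatorname{Re}f(j\omega)$ has opposite signs at $\omega=(1\pm\epsilon)\omega_*$. It vanishes at some $\omega$ in between, which lies in the band of Condition 2.2. At this $\omega$, Lemma 2.2 and $Cb\neq0$ give

$$\operatorname{Im}f(j\omega)=(\operatorname{Im}w-\nu_-\operatorname{Re}w)-\sum_n\Gamma_n(\nu_-)|(Cb)_n|^2>0.$$

On $|s-j\omega_*|\le\epsilon\omega_*$, Cauchy's estimate gives

$$j\omega_*f'(s)=2p\,(j\omega_*/s)^3+O(\eta),$$

which has positive real part. Let $\mu$ be the mean of $jf'$ on the segment from $j\omega$ to $s_0$. Then $\operatorname{Re}\mu>0$ and

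$$(s_0-j\omega)\mu=-jf(j\omega)=\operatorname{Im}f(j\omega)>0.$$

Thus, $\operatorname{Re}s_0>0$, and $s_0$ is an eigenvalue by Lemma 1.1. ∎

## IV. Effect of Damper Windings on Networks of Condensers

For a condenser, (4) and (5) give

$$z(s)=\frac{1+Mx_q(0)s^2-Ds^3+O(s^4)}{Ms^2}. \tag{10}$$

The corresponding function in the model of [1] is $(1+\xi s)/(Ms^2)$. At low frequency, derivative droop supplies the phase lead $\xi\omega$, while a damper winding supplies only $D\omega^3$. A constant $\xi$ can match the winding at one swing frequency. However, by (8), the required lead is of order $\rho_\pm\omega$, so the two models disagree on slow modes.

### A. Synchronization and Frequency Collapse

The explicit stability bounds below use the inequality

$$M_nx_{q,n}^\infty\ge4\quad\text{for all }n, \tag{11}$$

which keeps swing frequencies well below line frequency. For the machine in Sec. VI, its left side exceeds $500$. Define

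$$\hat\rho=\rho_+\left(1+\frac{\rho_+T_d}{3}\right)(1+4\rho_+^2),\qquad \chi(\Omega)=\frac{\Omega^2-\rho_+^2}{\Omega^2(\Omega^2+\rho_+^2)}.$$

The energy stored in excess of the constant field is

$$V=\frac12\mathbf i^*X\mathbf i+\frac12\sum_n\Big[M_n\Omega_n^2+\sum_\sigma\Big(x_{\sigma,n}^\infty i_{\sigma,n}^2+\sum_lx_{\sigma,n}^l(y_{\sigma,n}^l)^2\Big)\Big].$$

We can now state the main result.

**Theorem 3 (Synchronization and collapse).** Consider the nonlinear system (1)–(3) under Assumptions 1 and 2, and let all units be condensers.

1. Along every solution, $\mathbf i\to0$, $y\to0$, and all speeds converge to a common limit $\Omega_\infty$. If $\Omega_\infty\ne0$, all angle differences tend to zero modulo $2\pi$.
2. Nominal operation is stable if (11) holds and
$$D_->\hat\rho\left(\lambda_2^{-1}+3T_q^2\right). \tag{12}$$
3. For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following property. Let $(1+\epsilon)\rho_+\le\Omega_-<\Omega_+$, and suppose that
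$$D_+\lambda_2\le(1-\epsilon)\rho_-\min_{[\Omega_-,\Omega_+]}\chi,\qquad \sqrt{\lambda_2}\left(T+\frac1{\Omega_-}\right)\log N\le c. \tag{13}$$
Then $|\Omega_\infty|<\Omega_-$ for Lebesgue-almost every initial state with $V\le\frac12\Omega_+^2\sum_nM_n$.

*Proof.* *Part 1.* We use the standard energy balance of the machine model (cf. [10]). A machine delivers the power $\dot\theta\tau+i_d\dot\psi_d+i_q\dot\psi_q$ to the network. Substituting (2), (3), and $i_\sigma=y_\sigma^l+T_\sigma^l\dot y_\sigma^l$ gives

$$\dot V=-\mathbf i^*R\,\mathbf i-\sum_{n,\sigma,l}x_{\sigma,n}^lT_{\sigma,n}^l(\dot y_{\sigma,n}^l)^2\le0.$$

With angles taken modulo $2\pi$, the sublevel sets of $V$ are compact. By LaSalle's principle, $\mathbf i=0$ and $\dot y=0$ on the limit set of any solution. On this set, $y=0$, the torques vanish, and the speeds are constant.

Equation (1) then gives $C^\top\dot\Psi=0$, so $\Omega_ne^{j\theta_n}$ is independent of $n$ at all times. Differentiating shows that $\Omega_n^2e^{j\theta_n}$ is also independent of $n$. Hence, either all speeds are zero, or all speeds and all angles agree. The limit set is connected and $V$ is constant on it, so the common speed takes a single value.

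*Part 2.* We verify Condition 1. For $\omega\ge1/2$, (11) gives $\operatorname{Re}z_n\ge0$, so Condition 1.1 holds. For $\omega<1/2$, we have $\kappa_+\le4\rho_+/3$ and $\tan(\phi/2)\le\omega T_d/2$. Therefore,

$$(1+2\kappa_+^2)\nu_+\le\frac{\omega\hat\rho}{1-\omega^2},\qquad -\operatorname{Im}x_{q,n}\ge\frac{\beta_n\omega}{1+T_q^2\omega^2},\qquad \frac{1+T_q^2\omega^2}{1-\omega^2}\le1+3T_q^2\omega^2. \tag{14}$$

Moreover, $-\operatorname{Re}z_n\le1/(M_n\omega^2)$. Inequality (12) implies

$$D_n\max\{\omega^2,\lambda_2\}>\hat\rho\,(1+3T_q^2\omega^2).$$

By (14), this yields Condition 1.1 if $\omega^2\ge\lambda_2$, and Condition 1.2 otherwise.

*Part 3.* We first show that synchronous rotation at every speed $\Omega\in[\Omega_-,\Omega_+]$ is unstable. Rescaling time by $\Omega$ turns it into nominal operation of a system with

$$\rho_\pm'=\rho_\pm/\Omega,\quad M'=\Omega^2M,\quad D_n'=\Omega^3D_n,\quad \lambda_2'=\lambda_2/\Omega^2,\quad T'=\max\{1,\Omega T\}.$$

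We drop the primes and take $T_d=T$. Then $\rho_+\le1/(1+\epsilon)$, and (13) implies

$$D_+\lambda_2\le(1-\epsilon)\rho_-\chi(1),\qquad \sqrt{\lambda_2}\,T\log N\le c.$$

We check Condition 2 with $\lambda=\lambda_2$ and with $\epsilon/10$ in place of $\epsilon$. For $|s|\le2\sqrt{\lambda_2}$ and small $c$,

$$|M_ns^2z_n-1|=M_n|s|^2|x_{q,n}(s)|\le8\lambda_2T^2.$$

Hence, Condition 2.1 holds for small $c$. On the band of Condition 2.2, we have $\omega T=O(c)$, so $\kappa_+<1$, and

$$M_n\omega\,\Gamma_n(\nu_-)\le D_+\omega^2-\frac{\nu_-}{\omega}(1-\omega^2T^2).$$

The first term on the right is at most $(1-\epsilon/2)\rho_-\chi(1)$. The ratio of $\nu_-/\omega$ to $\rho_-\chi(1)$ tends to one as $\omega\to0$, uniformly for $\rho_+\le1/(1+\epsilon)$. Thus, $\Gamma_n(\nu_-)<0$ for small $c$, and Theorem 2 gives instability. The symmetry

$$(\theta,\Omega,\mathbf i,y_d,y_q)\mapsto(-\theta,-\Omega,\bar{\mathbf i},y_d,-y_q)$$

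extends this to negative speeds.

Now factor out the common angle. The synchronous rotations with $\Omega_-\le|\Omega|\le\Omega_+$ form a compact set $\mathcal U$ of equilibria. Let $F$ be the time-one map, which is a local diffeomorphism. At each point of $\mathcal U$, the derivative of $F$ has an eigenvalue of modulus greater than one. By the center-stable manifold theorem [21, Thm. III.7], such a point has a neighborhood in which all forward orbits that never leave start on a $C^1$ submanifold of positive codimension.

Finitely many of these neighborhoods cover $\mathcal U$. A solution that converges to a point of $\mathcal U$ eventually stays in one of them. Its initial state therefore lies in a countable union of preimages of null sets under iterates of $F$, and this union is null.

Finally, $\frac12\Omega_\infty^2\sum_nM_n\le V(0)$ gives $|\Omega_\infty|\le\Omega_+$. By Part 1, $|\Omega_\infty|<\Omega_-$ outside the null set. ∎

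The collapse requires no load, fault, or friction. The oscillation draws on the rotational energy of the machines and dissipates it in the resistances.

### B. Connectivity Threshold

For small losses, the two bounds in Theorem 3 take the same form.

**Corollary 1 (Threshold).** Fix $\epsilon\in(0,1)$, $T\ge1$, and $D_0>0$. There is $c>0$ such that the following hold for every network of condensers that has this bound $T$ and satisfies (11), $D_-\ge D_0$, and $\rho_+\log^2N\le c$.

1. If $D_-\lambda_2\ge(1+\epsilon)\rho_+$, nominal operation is stable.
2. If $D_+\lambda_2\le(1-\epsilon)\rho_-$, then $|\Omega_\infty|<\epsilon$ for almost every initial state in a neighborhood of nominal operation.

*Proof.* For small $c$, we have $\hat\rho\le(1+\epsilon/2)\rho_+$. In the first case, this gives

$$\hat\rho/\lambda_2\le D_-\frac{1+\epsilon/2}{1+\epsilon}.$$

Since $3\hat\rho T_q^2\to0$ as $c\to0$, inequality (12) follows.

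In the second case, $\lambda_2\log^2N\le c/D_0$. Take $\Omega_-=\epsilon$ and $\Omega_+^2=1+\epsilon/4$. As $\rho_+\to0$, the minimum of $\chi$ tends to $\Omega_+^{-2}$. Since $(1-\epsilon/2)\Omega_+^{-2}>1-\epsilon$, condition (13) holds with $\epsilon/2$ for small $c$. ∎

When the damper constants agree and the $R/X$ ratio is uniform, the threshold is asymptotically $D\lambda_2=\rho$. The machines may still differ in rating, saliency, and rotor circuits.

**Corollary 2 (Planar grids).** Fix $T$, $\Delta$, $M_0>0$, $x_0>0$, and $0<\rho_-\le\rho_+<\Omega_-<\Omega_+$. Consider a connected planar graph with $N$ buses, degrees at most $\Delta$, and line reactances at least $x_0$. Attach to each bus a condenser with the bound $T$ and with $M_n\ge M_0$. There is $N_0$, depending only on the fixed data, such that the conclusion of Theorem 3.3 holds whenever $N\ge N_0$.

*Proof.* The Kron-reduced form $v^\top Lv$ is the minimum of the weighted Dirichlet form over the potentials of the eliminated nodes. Assigning to each bus the potential of its machine shows that $L\preceq L_0/x_0$, where $L_0$ is the unweighted Laplacian of the planar graph. The second eigenvalue of $L_0$ is at most $8\Delta/N$ [22]. Hence,

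$$\lambda_2\le\frac{8\Delta}{x_0M_0N}.$$

For any $\epsilon\in(0,1)$ with $(1+\epsilon)\rho_+\le\Omega_-$, condition (13) holds for all large $N$. ∎

For example, let $\rho_+=0.1$ in a 60 Hz system. On a sufficiently large planar grid, almost every solution that starts near nominal operation ends below 6.6 Hz. Stronger damper windings can change the critical size, but they cannot prevent this outcome.

**Remark 1.** Governors elsewhere in the system need not help. Attach two identical areas of $N$ condensers each to one bus of any system of the form (1)–(3). Perturbations that are opposite in the two areas leave this bus undisturbed. They obey (6) for one area with the bus grounded.

Lemmas 1.1, 2.1, and 2.2 and Theorem 2 do not use the range of $C$, so they apply with the grounded Laplacian $L$. The test vector $\mathbf 1$ shows that the smallest eigenvalue of $M^{-1}L$ is at most the total inverse reactance of the ties divided by $\sum_nM_n$. Fix the ties, $T$, $M_0$, $\rho_-$, and $\rho_+<1$. The verification of Condition 2 in Theorem 3.3 then shows that nominal operation is unstable for all large $N$.

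## V. Stabilizing Every Network through Droop Control

By (10), damper windings fail only at low frequency. Either type of droop can cover this range.

**Theorem 4 (Stability on every network).** Let $k_n(s)=d_n\ge0$ be constant, and let (11) hold.

1. Suppose that each bus satisfies at least one of the inequalities
$$\xi_n\ge\frac43\hat\rho,\qquad 4d_n\left(\beta_n-\frac{3\hat\rho T_q^2}{M_n}\right)>\hat\rho^2. \tag{15}$$
Then nominal operation is stable on every network that satisfies Assumption 1.
2. Conversely, fix $\epsilon\in(0,1)$ and the inertia and rotor data of a machine with $\xi=0$. Let $\rho$ be sufficiently small and $4d\beta\le(1-\epsilon)\rho^2$. Then two copies of the machine are unstable when joined by a total reactance $4\beta/\rho$ with $R/X$ ratio $\rho$.

*Proof.* Omit the index, and set $p=M\omega^2$ and $h=-p+jd\omega$. Then

$$z=x_q+\frac1h-\frac{j\xi}{M\omega},\qquad |h|\ge p.$$

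For $\omega\ge1/2$, (11) gives $\operatorname{Re}z\ge0$ and hence $\Gamma(\nu_+)>0$. Now let $\omega<1/2$. If $\xi\ge4\hat\rho/3$, then (14) gives

$$-\operatorname{Im}z>\frac{\xi}{M\omega}\ge\frac{\nu_+}{p}\ge-\nu_+\operatorname{Re}z.$$

For the second inequality in (15), we may set $\xi=0$, because $\xi$ only increases $\Gamma$. Then

$$|h|^2\Gamma(\nu)=|h|^2(-\operatorname{Im}x_q+\nu\operatorname{Re}x_q)+d\omega-\nu p. \tag{16}$$

By (14),

$$|h|^2\Gamma(\nu_+)\ge\frac{\omega}{1+T_q^2\omega^2}\left[\left(\beta-\frac{3\hat\rho T_q^2}{M}\right)p^2-\hat\rho p+d\right].$$

The quadratic in $p$ is positive by (15). Thus, Condition 1.1 holds at every frequency, and Theorem 1 proves Part 1.

For Part 2, the two-machine network has $\lambda_2=\rho/(2D)$. We check Condition 2 with $\epsilon/10$ in place of $\epsilon$. On the annulus of Condition 2.1,

$$Ms^2z-1=Ms^2x_q-\frac{d}{Ms+d}=O(\rho),$$

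so that condition holds for small $\rho$. On the band of Condition 2.2, we have $p=(1+v)\rho/(2\beta)$ with $|v|\le0.3\epsilon$. Equation (16) gives

$$|h|^2\Gamma(\nu_-)\le\omega\left[\beta p^2-\rho p+d+O(\rho^3)\right]\le\frac{\omega\rho^2}{4\beta}\left[v^2-\epsilon+O(\rho)\right]<0.$$

Theorem 2 completes the proof. ∎

For fixed machines and $\rho_+\to0$, the bus-level inequality $4d_n\beta_n>\rho_+^2$ is therefore necessary and sufficient, up to a factor $1+o(1)$, for stability on all networks built from these machines. It does not involve the inertia.

Theorem 4 also supports the converter design advocated in [1], for a different reason than the one given there. Within the present model, derivative droop scales to arbitrary networks, whereas an exact emulation of damper windings alone does not.

## VI. Case Study: Generator and Condenser

We evaluate Condition 1 by hand for $\rho_+=0.1$. The generator data in [1, Table I] give

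$$M\approx2790,\qquad x_q^\infty=0.1858,\qquad k(s)=\frac{20}{1+T_Gs},\qquad T_G\approx1131.$$

For the remaining data we choose illustrative values. There is one $q$-axis circuit with $x_q^1=0.3$ and a time constant of 50 ms. Thus, $T_q\approx18.85$, $\beta\approx5.65$, and $D\approx1.58\times10^4$. The $d$-axis circuits are arbitrary, with time constants of at most 6 s, so that $T_d=2T_G$.

### A. Results with the Governor

Let $h=-M\omega^2+j\omega k(j\omega)$. For $\omega\ge0.05$, we have $|1/h|<0.145<x_q^\infty$, so $\Gamma(\nu_+)>0$. For $\omega<0.05$,

$$|h|^2\Gamma(\nu_+)\ge-|h|^2\operatorname{Im}x_q-\nu_+|h|+\operatorname{Im}h.$$

The right side is positive if $-4\operatorname{Im}x_q\operatorname{Im}h>\nu_+^2$. Since $\tan(\phi/2)\le\omega T_G/\sqrt{1+\omega^2T_G^2}$, it suffices that

$$2\sqrt{\frac{20\beta}{1+T_q^2\omega^2}}>\kappa_+\sqrt{1+T_G^2\omega^2}+\frac{\kappa_+^2T_G}{2}.$$

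The left side exceeds $15$, and the right side is below $12$. Any number of these generators, with any ratings, is therefore stable on every network with $\rho_+\le0.1$. No limit on the coupling strength is needed.

### B. Results without the Governor

Now let $k=0$, and let the machines have equal ratings. Suppose that $M\lambda_2\ge0.2$.

- For $\omega\le0.0075$, we have $-\operatorname{Re}z>5.8$ and $(1+2\kappa_+^2)/(M\lambda_2)<5.2$. Thus, Condition 1.3 holds.
- For $0.0075\le\omega\le0.05$, we have $D\omega^2/(1+T_q^2\omega^2)>0.86$ and $\nu_+/\omega<0.78$. Thus, Condition 1.1 holds.
- For $\omega\ge0.05$, we again have $\operatorname{Re}z>0$.

These condensers are stable on every such network, but they collapse on large planar grids by Corollary 2.

For a uniform ratio of $0.1$, the asymptotic thresholds are $M\lambda_2=\rho/\beta\approx0.018$ and $d=\rho^2/(4\beta)\approx4\times10^{-4}$. These two numbers are estimates and are not certified for the present data. They suggest that the instability is weak for large machines and that modest friction can suppress it. It is more relevant to units with no droop at all, such as energy-limited converters that emulate damper circuits.

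## VII. Conclusion

This paper analyzed damper windings in the full-order model of an unloaded multi-machine system with heterogeneous dynamic lines. At low frequency, a damper winding acts as a third-derivative term. It compensates the line dynamics of a condenser network when the network is sufficiently well connected. On large planar grids it does not, and frictionless condensers almost surely lose their nominal speed. Derivative droop, or proportional droop above an explicit bound, restores stability on every network.

The analysis excludes steady-state power flows, shunt elements, voltage regulators, and saturation. Converters are covered only if they emulate the flux model (2). The threshold is sharp only in the limit of small losses. For unequal damper constants or $R/X$ ratios, a gap remains between the two bounds of Corollary 1. The constants in the instability results are not explicit, and we do not know whether the factor $\log N$ can be removed.

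## Appendix: Proof of Lemmas

*Proof of Lemma 1.* Let $s\in\overline{\mathbb C}_+\setminus\{0\}$. By Assumption 2, $s$ is not a pole of any rotor circuit or governor, and $M_ns+k_n(s)\ne0$. All components of an eigenvector are therefore determined by $(a,b)$. Hence, $s$ is an eigenvalue if and only if (6) has a nonzero solution.

*Part 1.* For $s\ne\pm j$, (6) is equivalent to

$$Aa+R_sb=0,\qquad (X+sR_s+C^\top zC)b=R_sa.$$

Both $s/(1+s^2)$ and $x_{d,n}(s)$ have nonnegative real part. Thus, $A$ is invertible, and eliminating $a$ gives $Sb=0$.

*Part 2.* Near $s=0$, eliminate the rotor circuits, the governor states, the speeds, and $(a,b)$. The eliminated blocks are invertible at $s=0$, because $A(0)\succ0$ and $W(0)+C^\top x_q(0)C\succ0$. Up to a holomorphic factor that is nonzero at the origin, the characteristic polynomial equals

$$\det\big(K(s)+\operatorname{diag}(s/g_n(s))\big),\qquad K=C(W+C^\top x_qC)^{-1}C^\top.$$

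The matrix $K$ is symmetric with $K\mathbf 1=0$, and $K(0)\succeq0$ has rank $N-1$. Its adjugate is therefore $\gamma(s)\mathbf 1\mathbf 1^\top$ with $\gamma(0)>0$. The determinant equals

$$\gamma(s)\sum_n\frac{s}{g_n(s)}+O\Big(\max_n|s/g_n(s)|^2\Big).$$

If $k_n\ne0$, then $s/g_n=s/g_n(0)+O(s^2)$ with $g_n(0)>0$. If $k_n=0$, then $s/g_n=M_ns^2+O(s^3)$. This gives the stated multiplicities.

*Parts 3 and 4.* Set $\Phi_\pm=\Phi_d\pm j\Phi_q$. Equation (6) reads $(s\pm j)\Phi_\pm=-R(a\pm jb)$, so

$$2(a^*\Phi_d+b^*\Phi_q)=-\sum_\pm\overline{(s\pm j)}\;\Phi_\pm^*R^{-1}\Phi_\pm. \tag{17}$$

Let $s=j\omega$ with $\omega\ge1$. The left side has nonpositive imaginary part. The imaginary part of the right side is $\sum_\pm(\omega\pm1)\Phi_\pm^*R^{-1}\Phi_\pm$. Hence, $(\omega\pm1)\Phi_\pm=0$, which gives $a=b=0$.

For $s\in\overline{\mathbb C}_+$, the right side of (17) has nonpositive real part. If $\operatorname{Re}z_n(j)\ge0$ for all $n$, then $X+C^\top(\operatorname{Re}z(s))C\succ0$ in a neighborhood of $j$ that does not depend on $R$. There the left side has positive real part unless $a=b=0$. Conjugation covers the lower half-plane. ∎

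*Proof of Lemma 2.* At $s=j\omega$, the matrix $R_s$ is real and satisfies $\kappa_-X\preceq R_s\preceq\kappa_+X$. Set

$$a=-A^{-1}R_sb\neq0,\qquad \alpha=a^*Xa,\qquad B=b^*Xb.$$

Then $w=B+j\omega b^*R_sb+e$, where

$$e=-b^*R_sa=\overline{a^*Aa}=\alpha-j\omega a^*R_sa+\sum_n\overline{x_{d,n}}\,|(Ca)_n|^2. \tag{18}$$

In particular, $\alpha\le\operatorname{Re}e\le|e|$. The Cauchy–Schwarz inequality gives

$$|e|^2\le(a^*R_sa)(b^*R_sb)\le\kappa_+^2\alpha B. \tag{19}$$

Hence, $|e|\le\kappa_+^2B$ and

$$B+\alpha\le\operatorname{Re}w\le(1+\kappa_+^2)B. \tag{20}$$

*Part 1.* If $\operatorname{Im}e>0$, then (18) gives $e=\alpha+u\exp(j\varphi)$ with $u>0$ and $0<\varphi\le\phi$. Since $|e|^2\ge2\alpha u(1+\cos\varphi)$, inequality (19) yields

$$\operatorname{Im}e=u\sin\varphi\le\tfrac12\kappa_+^2B\tan(\phi/2).$$

The same bound is trivial if $\operatorname{Im}e\le0$. Thus, $\operatorname{Im}w\le\nu_+B\le\nu_+\operatorname{Re}w$.

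*Part 2.* Combining $a^*R_sa\le\kappa_+|e|$ with (19) gives $a^*R_sa\le\kappa_+^2\,b^*R_sb$. By (18),

$$\operatorname{Im}w\ge\omega(b^*R_sb-a^*R_sa)\ge\omega\kappa_-(1-\kappa_+^2)B.$$

The claim follows from (20).

*Part 3.* Write $Wb=C^\top v$ with $\mathbf 1^\top Mv=0$. Since $Wb=(X+j\omega R_s)b-R_sa$,

$$\lambda_2v^*Mv\le v^*Lv=\|X^{-1/2}Wb\|^2\le\left(\sqrt{(1+\omega^2\kappa_+^2)B}+\kappa_+\sqrt\alpha\right)^2\le(1+2\kappa_+^2)\operatorname{Re}w.$$

Moreover,

$$(\operatorname{Re}w)^2\le|(Cb)^*v|^2\le(v^*Mv)\sum_n\frac{|(Cb)_n|^2}{M_n}.$$

Combining the two estimates proves the claim. ∎

*Proof of Lemma 3.* *Step 1: A local statement.* We claim that there is $\eta_0\in(0,1)$ with the following property. Suppose that $H$ is Hermitian of order $n$, that $\|H\|\le2$, and that at least $n/10$ of its eigenvalues lie in $[-\frac12,\frac12]$. If $E$ is holomorphic with $\|E\|\le\eta_0$ on the unit disc, then $\det(\zeta I-H+E(\zeta))$ has a zero in that disc.

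Otherwise, there is a sequence of counterexamples $(H_i,E_i)$ of orders $n_i$ with $\sup\|E_i\|\to0$. The functions

$$u_i(\zeta)=\frac1{n_i}\log|\det(\zeta I-H_i+E_i(\zeta))|$$

are harmonic on the unit disc and bounded above by $\log4$. Along a subsequence, the normalized eigenvalue counting measures of $H_i$ converge weakly to a measure $\mu$ with $\mu([-\frac12,\frac12])\ge1/10$. For nonreal $\zeta$, we have $\|(\zeta I-H_i)^{-1}E_i(\zeta)\|\to0$, and therefore

$$u_i(\zeta)\to U(\zeta)=\int\log|\zeta-x|\,d\mu(x).$$

By Harnack's inequality, a further subsequence converges locally uniformly to a harmonic function. This function equals $U$ almost everywhere in the disc. The distributional Laplacian of $U$ is $2\pi\mu$, so $\mu$ vanishes on the disc. This contradiction proves the claim.

*Step 2: Choice of a center.* Let $J=\lceil\log_2N\rceil$ and $\ell=r/(2J+3)$. Let $n(x)$ count the eigenvalues of $H$ in $[x-\ell/2,x+\ell/2]$. Start at $x=0$, where $n(0)\ge1$. Whenever $n(x+i\ell)>2n(x)$ for some integer $i$ with $|i|\le2$, move to that point.

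After $J$ moves, more than $2^J\ge N$ eigenvalues would lie in $(-r,r)$. The process therefore stops at some $x$ with $|x|\le2J\ell$. At this point, the interval $[x-2\ell,x+2\ell]$ contains at most $10\,n(x)$ eigenvalues.

*Step 3: Elimination of distant eigenvalues.* Take $c_0=\eta_0/22$. Since $2J+3\le11\log N$, we have $\eta:=\sup\|E\|\le\eta_0\ell/2$.

Split the space into the spectral subspace of $H$ for $[x-2\ell,x+2\ell]$ and its orthogonal complement. For $|\zeta-x|<\ell$, the block of $\zeta I-H+E$ on the complement has an inverse of norm at most $1/(\ell-\eta)$. Its Schur complement has the form $\zeta I-H_1+E_1(\zeta)$. Here $H_1$ is the restriction of $H$, and $E_1$ is holomorphic with

$$\|E_1\|\le\eta+\frac{\eta^2}{\ell-\eta}\le\eta_0\ell.$$

After shifting by $x$ and dividing by $\ell$, Step 1 applies. It gives a zero with $|\zeta-x|<\ell$, and hence with $|\zeta|<r$. ∎
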